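\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\ag}{ag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\cl}{cl}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\LS}{\mathrm{L}}
\newcommand{\NL}{\mathrm{NL}}
\newcommand{\NP}{\mathrm{NP}}

\title{Disjunctions of Two Sets of Dependence Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dependence logic, a disjunction asks whether a database relation can be split into two parts, one for each disjunct. Fr\"ohlich, Kolaitis, and Meier proved that model checking a disjunction of two dependence atoms is first-order definable, $\LS$-complete, or $\NL$-complete. We extend this trichotomy to every fixed quantifier-free formula with at most one disjunction, in their syntax (relational vocabularies, no negated equalities). In particular, it holds when the two parts must satisfy two arbitrary finite sets of functional dependencies. The case that applies is determined by four finite patterns and can be computed from the formula. We also show that a coherent formula of this kind is $8$-coherent, that is, every violation is witnessed by at most eight tuples, and that the number eight is optimal. Consequently, coherence is decidable for these formulas.
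\end{abstract}

\noindent\textbf{Keywords:} dependence logic, model checking, coherence, functional dependencies, logarithmic space

\section{Introduction}

Functional dependencies are among the most common integrity constraints on databases. V\"a\"an\"anen's dependence logic~\cite{Vaa} turns them into atomic formulas: the atom $\dep(\bar x,y)$ holds in a set of assignments, called a \emph{team}, if the values of $\bar x$ determine the value of $y$. A team satisfies a disjunction if it is the union of two teams that satisfy the respective disjuncts. Disjunction therefore models a table that was merged from two sources. Since a source normally obeys several dependencies at once, the natural constraint on the merged table is a disjunction of two \emph{conjunctions} of dependence atoms.

Kontinen~\cite{Kon} began the study of model checking for fixed quantifier-free formulas. He showed that two occurrences of $\lor$ suffice for $\NP$-completeness, as in $\dep(x,y)\lor\dep(u,v)\lor\dep(u,v)$. With one occurrence, the problem reduces to 2SAT and lies in $\NL$; see also Durand et al.~\cite[Prop.~7]{DKRV}. Kontinen also introduced \emph{coherence}. A formula is $k$-coherent if every team that violates it has a violating subteam with at most $k$ elements, and coherent if this holds for some $k$.

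Fr\"ohlich, Kolaitis, and Meier~\cite{FKM} determined the exact complexity when each of the two disjuncts is a single atom: the problem is $\NL$-complete, $\LS$-complete, or first-order definable. Barlag et al.~\cite{BFHKKMV} then proved that a quantifier-free formula is coherent exactly when it has a first-order rewriting over all structures, and they left open whether coherence of such formulas is decidable. What happens between first-order logic and $\NL$ when the disjuncts contain more than one atom?

\paragraph{Contributions.}
We answer this question for all quantifier-free formulas with at most one disjunction, in the syntax of~\cite{FKM}. A formula with exactly one disjunction has the form
\[
\varphi=\varphi_0\land(\varphi_1\lor\varphi_2),
\]
where each $\varphi_i$ is a conjunction of any number of dependence atoms, equalities, and possibly negated relational atoms. We prove that model checking $\varphi$ is $\NL$-complete, $\LS$-complete, or first-order definable, and we give a decidable criterion that says which (Theorem~\ref{thm:main}). The trichotomy of~\cite{FKM} is the case in which $\varphi_0$ is empty and $\varphi_1,\varphi_2$ are dependence atoms. By Kontinen's example, the theorem cannot be extended to two disjunctions unless $\NL=\NP$.

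We also prove that a coherent formula of this form is $8$-coherent, however many atoms and variables it has, and that $8$ cannot be lowered. This decides coherence for the fragment.

Table~\ref{tab:examples} shows behaviour that single atoms do not exhibit. Adding an atom can lower the complexity, as the first two rows show. For single atoms, incomparable left-hand sides on the two sides always cause $\LS$-hardness, but $\mu\lor\mu$ is first-order definable. One relational atom makes that formula $\LS$-complete again.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Formula & Coherence & Model checking\\
\midrule
$\nu\lor\dep(x,z)$ & incoherent & $\NL$-complete\\
\midrule
$\nu\lor\nu$ & incoherent & $\LS$-complete\\
$\nu\lor\dep(xy,w)$ & incoherent & $\LS$-complete\\
$(\mu\land R(x))\lor\mu$ & incoherent & $\LS$-complete\\
\midrule
$\mu\lor\mu$ & coherent & $\FO$\\
$\dep(x,z)\lor(\dep(z)\land\dep(y,w))$ & coherent (level $8$) & $\FO$\\
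\bottomrule
\end{tabular}
\caption{Some instances of the classification, where $\mu=\dep(x,y)\land\dep(y,x)$ and $\nu=\dep(x,z)\land\dep(y,z)$.}
\label{tab:examples}
\end{table}

The main step is a structure theorem for chains of implications in the 2SAT instance of a team. Unless the formula contains the pattern that gives $\NL$-hardness, each chain that remains after a first-order preprocessing step is of one of two kinds. Either its inner steps can be reversed locally, or it lies in a subproblem that amounts to orienting a graph.

Several ingredients come from earlier work. The translation to 2SAT is Kontinen's~\cite{Kon}. Solving an orientation problem by counting edges in connected components is the method used in~\cite{FKM} for $\dep(x,y)\lor\dep(y,x)$. Agree sets and closed sets are classical tools for functional dependencies~\cite{BDFS}. Our \emph{marriages} adapt a notion that Livshits, Kimelfeld, and Roy~\cite{LKR} introduced for optimal repairs. That hardness depends on the ability to copy a Boolean value is a theme of Feder's work on fan-out~\cite{Fed}.

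\section{Preliminaries}

We use the syntax of~\cite{FKM}. Vocabularies are relational, and a \emph{literal} has the form $x=y$, $R(\bar x)$, or $\neg R(\bar x)$. Quantifier-free formulas are built with $\land$ and $\lor$ from literals and from atoms $\dep(\bar x,y)$, where $\bar x$ may be empty.

A \emph{team} $T$ over a structure is a set of assignments to the variables of the formula. It satisfies a literal if all its members do. It satisfies $\dep(\bar x,y)$ if any two members that agree on $\bar x$ agree on $y$. Conjunction has its usual meaning, and $T\models\psi_1\lor\psi_2$ if $T=T_1\cup T_2$ with $T_i\models\psi_i$. Satisfaction passes to subteams~\cite{Vaa}, so $T_1$ and $T_2$ may be taken disjoint. For a fixed formula $\varphi$, the problem $\MC(\varphi)$ asks whether a given team over a given finite structure satisfies $\varphi$.

The \emph{coherence level} of $\varphi$ is the least $k$ for which $\varphi$ is $k$-coherent. For quantifier-free formulas it suffices to consider finite structures here~\cite[Thm.~16]{BFHKKMV}, and coherence implies that $\MC(\varphi)$ is first-order definable~\cite[Thm.~4.9]{Kon}.

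We prove $\NL$-hardness under logspace reductions from 2SAT, which is $\NL$-complete~\cite{Pap}. We prove $\LS$-hardness under first-order reductions~\cite{Imm} from the following problem or its complement.
\begin{center}
\begin{tabular}{rp{11cm}}
\toprule
\textbf{Problem:} & \textsc{Path}\\
\midrule
\textbf{Input:} & A disjoint union $H$ of directed paths, each with at least one arc, a source $p$, and a sink $q$.\\
\textbf{Question:} & Does $p$ lead to $q$?\\
\bottomrule
\end{tabular}
\end{center}
Etessami~\cite{Ete} proved that it is $\LS$-complete under quantifier-free projections to decide whether a vertex $a$ comes before a vertex $b$ on a directed path given by its arcs. To reduce this to \textsc{Path}, replace each vertex $z$ by an arc $z'\to z''$, delete the arcs leaving $a''$ and $b''$, let $p$ be the first vertex, and let $q=a''$. We also use Reingold's theorem that undirected connectivity is in $\LS$~\cite{Rei}.

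\paragraph{Colourings.}
A formula without $\lor$ is $2$-coherent. From now on we fix
\[
\varphi=\varphi_0\land(\varphi_1\lor\varphi_2),\qquad \varphi_i=\alpha_i\land\bigwedge\Sigma_i,
\]
where $\alpha_i$ is a conjunction of literals and $\Sigma_i$ is a finite set of dependence atoms. Let $V$ be the set of variables of $\varphi$. An assignment is \emph{flexible} if it satisfies $\alpha_0\land\alpha_1\land\alpha_2$. If no structure has a flexible assignment, then each assignment fits at most one side of the split, and $\varphi$ is $2$-coherent. We assume that flexible assignments exist.

For $A,B\subseteq V$ we write $AB$ for $A\cap B$. The set $A$ is \emph{$\Sigma_i$-closed} if $\bar x\subseteq A$ implies $y\in A$ for all $\dep(\bar x,y)\in\Sigma_i$. The set of \emph{colours} of $A$ is
\[
\col(A)=\{\,i\in\{1,2\}\mid A\text{ is not }\Sigma_i\text{-closed}\,\}.
\]
Intersections of closed sets are closed, so
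\begin{equation}\label{eq:col}
\col(AB)\subseteq\col(A)\cup\col(B).
\end{equation}
The \emph{agree set} of two assignments is $\ag(s,t)=\{x\in V\mid s(x)=t(x)\}$. The pair $\{s,t\}$ satisfies $\Sigma_i$ exactly when $\ag(s,t)$ is $\Sigma_i$-closed. If $i\in\col(\ag(s,t))$, we call $st$ an \emph{$i$-edge} with \emph{label} $\ag(s,t)$. A colouring $\chi\colon T\to\{1,2\}$ is \emph{valid} if every $s$ satisfies $\alpha_{\chi(s)}$ and no $i$-edge has both ends coloured $i$. Thus $T\models\varphi$ if and only if $T\models\varphi_0$ and $T$ has a valid colouring.

\paragraph{Conflicts.}
The equalities occurring in $\varphi$ generate an equivalence relation on $V$, whose classes we call \emph{sorts}. A set is \emph{admissible} if it is a $\Sigma_0$-closed union of sorts. Admissible sets are closed under intersection. In a team that satisfies $\varphi_0$, the agree set of two flexible assignments is admissible.

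An admissible set is \emph{neutral} if it has no colour, and a \emph{conflict} otherwise. A conflict, or an edge labelled by it, is \emph{one-sided} or \emph{two-sided} according to its number of colours. The neutral sets include $V$ and are closed under intersection. Hence every set $A$ has a least neutral superset $\cl(A)$.

Two conflicts $A,B$ are \emph{orthogonal} if $AB$ is neutral. They are \emph{partners} if, in addition, one of them has colour $1$ and the other has colour $2$. The \emph{orthogonality graph} has the conflicts as vertices and joins orthogonal ones. A conflict is \emph{polar} if its connected component in this graph contains a one-sided conflict.

\begin{definition}\label{def:patterns}
The four \emph{patterns} are the following.
\begin{enumerate}[label=(\arabic*.)]
\item A \emph{fork} is a triple $(A,B,C)$ of admissible sets such that $A$ and $B$ are partners, $BC$ is neutral, and exactly one of $C$ and $AC$ is neutral. The fork is \emph{polar} if $B$ is polar.
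\item A \emph{diode} is a one-sided conflict that has a partner.
\item A \emph{hinge} is a two-sided conflict $A$ for which there are neutral sets $M,M'$ such that $AM$ and $AM'$ are conflicts and $AMM'$ is neutral.
\item A \emph{bias} is a team $\{w,w',v\}\models\varphi_0$ over some structure such that $w$ and $w'$ are flexible, $\ag(w,w')$ is a two-sided conflict that has a partner, and exactly one of the two valid colourings of $\{w,w'\}$ extends to a valid colouring of the team.
\end{enumerate}
\end{definition}

A conflict $A$ has \emph{level} $N$ if $N$ is neutral and, for all neutral $M$, the set $AM$ is a conflict exactly when $N\subseteq M$. A \emph{core} of $A$ is an inclusion-minimal conflict of the form $AM$ with $M$ neutral. Every conflict has a core, since $V$ is neutral.

\begin{lemma}\label{lem:core}
Let $X$ be a core of a conflict $A$.
\begin{enumerate}[label=(\arabic*.)]
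\item $\col(X)\subseteq\col(A)$ and $A\cap\cl(X)=X$. Every conflict orthogonal to $A$ is orthogonal to $X$.
\item If $M$ is neutral and $X\not\subseteq M$, then $XM$ is neutral. Hence $X$ has level $\cl(X)$.
\item If $A$ is two-sided and not a hinge, then $A$ has a level.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $X=AM_0$ with $M_0$ neutral. Part (1.) follows from~\eqref{eq:col}, from $X\subseteq\cl(X)\subseteq M_0$, and from $XB=(AB)M_0$. Part (2.) follows from minimality, since $XM=A(M_0M)$. In (3.), the neutral sets $M$ for which $AM$ is a conflict are closed under intersection, so there is a least one, $N$. If $M\supseteq N$ is neutral, then $AM$ is a conflict, since otherwise $AN=(AM)N$ would be neutral.
\end{proof}

\section{Model checking}

We start with two lemmas for building teams. Fix a structure $\mathcal M$ and a flexible assignment $s^*$ into it. A \emph{gadget} is a finite team $F$ together with a map $h$ from its values to $\mathcal M$, subject to two conditions. Variables of different sorts take disjoint sets of values, and each $s\in F$ satisfies the same equalities of $\varphi$ as $h\circ s$.

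We interpret every relation symbol by its preimage under $h$. Then $s$ and $h\circ s$ satisfy the same literals of $\varphi$. We call $s$ \emph{regular} if $h\circ s=s^*$; regular assignments are flexible. Every gadget built below satisfies $\varphi_0$, because its members satisfy $\alpha_0$ and its agree sets are intersections of $\Sigma_0$-closed sets.

\begin{lemma}\label{lem:realise}
Let $I$ be a finite set, and let $d$ be a symmetric map from $I\times I$ to the admissible sets. Suppose that $d(k,l)=V$ exactly when $k=l$, and that $d(k,l)\cap d(l,m)\subseteq d(k,m)$ for all $k,l,m$. Then there is a gadget of regular assignments $s_k$, $k\in I$, with $\ag(s_k,s_l)=d(k,l)$.
\end{lemma}
\begin{proof}
For each $x$, the condition $x\in d(k,l)$ defines an equivalence relation on $I$ that depends only on the sort of $x$. Let $s_k(x)$ be the pair consisting of the sort of $x$ and the class of $k$, and let $h$ send this pair to $s^*(x)$.
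\end{proof}

We use three instances of the lemma. In an \emph{$A$-clique}, any two members have agree set $A$. In a \emph{path} with given labels, the agree set of two members is the intersection of the labels between them. In the \emph{product} of two gadgets of regular assignments, the members are pairs, and the agree sets of the two coordinates are intersected.

\begin{lemma}\label{lem:glue}
Let $O\subseteq B\neq V$ be admissible. Suppose we are given finitely many gadgets, each with a nonempty set of regular assignments called \emph{terminals}, such that $B\cap\ag(t,t')=O$ for distinct terminals of the same gadget. Suppose we are also given disjoint pairs of terminals, called \emph{links}, such that each link joins two different gadgets and any two gadgets are joined by at most one link.

Then the gadgets can be combined into one, without changing agree sets or $h$-images inside any of them, so that for members $r,r'$ of different gadgets $F,F'$,
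\[
\ag(r,r')=
\begin{cases}
\ag(r,t)\cap B\cap\ag(t',r') & \text{if there is a link $tt'$ with $t\in F$, $t'\in F'$,}\\
\ag(r,t)\cap O\cap\ag(t',r') & \text{otherwise, for any terminals $t\in F$, $t'\in F'$.}
\end{cases}
\]
\end{lemma}
\begin{proof}
Make the value sets disjoint. For $x\in O$, identify the values $t(x)$ of all terminals $t$. For $x\in B\setminus O$ and each link $tt'$, identify $t(x)$ with $t'(x)$. Identified values have the same sort and the same $h$-image.

The terminals of one gadget already agree on $O$, and they differ pairwise on each $x\in B\setminus O$. Since links are disjoint, no two values of one gadget become equal. Moreover, $r(x)=r'(x)$ holds exactly when both values are among those identified above, either because $x\in O$ or through the link between $F$ and $F'$. This is the stated formula.
\end{proof}

Call $t\in F$ \emph{clean} (for $B$) if $B\cap\ag(r,t)$ is neutral for all $r\in F\setminus\{t\}$. Suppose that all terminals are clean and $O$ is neutral. Then every new agree set, except that of a link, is an intersection of neutral sets, so \emph{the links are the only new edges}.

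The same holds when just two gadgets are joined by one link between clean assignments. Here we take these two as the only terminals, and $O$ plays no role. All other clean assignments stay clean in this case, because the new agree sets are subsets of $B$.

\subsection{NL-Completeness}

A fork yields a gadget that copies a Boolean value.

\begin{lemma}\label{lem:fork}
Suppose that $\varphi$ has a fork. Then there are a conflict $B$, a colour $j\in\col(B)$, a neutral set $O\subseteq B$, and a gadget $F^*$ of regular assignments with three clean terminals $a^*,b^*,c^*$, any two of which have agree set $O$, such that the following holds.
\begin{enumerate}[label=(\arabic*.)]
\item If the fork is polar, a colouring of the terminals extends to a valid colouring of $F^*$ exactly when $a^*$ has colour $j$ or both $b^*$ and $c^*$ have colour $j$.
\item If the fork is not polar, then $B$ is two-sided, and a colouring of the terminals extends exactly when $b^*$ and $c^*$ both have the colour opposite to that of $a^*$.
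\end{enumerate}
\end{lemma}
\begin{proof}
Let $(A,B,C)$ be the fork. Choose $i\in\col(B)$ with $3-i\in\col(A)$.

\emph{Step 1: a small gadget $F$.}
Suppose first that $C$ is a conflict. Then $A,B,C$ are pairwise orthogonal. After possibly exchanging $A$ with $B$ and $i$ with $3-i$, we have $3-i\in\col(C)$. Let $F$ be the path $b,a,c$ with labels $A,C$.

Suppose instead that $C$ is neutral. Then $C\neq V$, since $BC$ is neutral. Let $F=\{a,a',b,c\}$ be the product of a two-element $A$-clique and a two-element $C$-clique, with
\[
\ag(a,b)=\ag(a',c)=A,\qquad \ag(a,a')=\ag(b,c)=C,\qquad \ag(a,c)=\ag(a',b)=AC .
\]

In both cases $a,b,c$ are clean, and every edge joins $\{b,c\}$ to the rest of $F$. So the two \emph{alternating} colourings, which give one colour to $b,c$ and the other to the rest, are valid. Call $A$ an \emph{inner label}, and also $C$ if it is a conflict. We claim:
\begin{itemize}
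\item[$(*)$] In every valid colouring, $a$ has colour $i$ or both $b$ and $c$ have colour $i$. If the inner labels are two-sided, then only the alternating colourings are valid.
\end{itemize}
This is clear for the path. For the product, if $A$ is one-sided, then $\col(AC)=\{3-i\}$ by~\eqref{eq:col}, so $ab$ and $ac$ are $(3-i)$-edges. If $A$ is two-sided, then $a,b$ get different colours, and so do $a',c$. If $a$ and $c$ had the same colour, the edges $ac$ and $a'b$ would be monochromatic in different colours. This is impossible, because both are labelled by the conflict $AC$.

\emph{Step 2: cables.}
If the fork is polar, choose conflicts $B=C_0,C_1,\dots,C_m$ such that consecutive ones are orthogonal and $C_m$ is the only one-sided one. If $B$ is two-sided and some inner label is one-sided, take that label as $C_1$. If the fork is not polar, put $m=0$ and $C_0=B$.

A \emph{cable} between clean assignments $t,t'$ of two gadgets is a link if $m=0$. Otherwise it is a path with labels $C_1,\dots,C_m,\dots,C_1$ whose ends are linked to $t$ and $t'$. Since consecutive $C_k$ are orthogonal, only consecutive members of this path form edges, and its ends are clean. So a cable adds exactly one path of edges from $t$ to $t'$, with labels $C_0,\dots,C_m,\dots,C_0$.

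In the polar case, all edges of this path except the middle one force their ends to differ. The cable therefore forbids exactly one colouring of $t,t'$, in which both have some colour $j$. This $j$ is the colour of $C_m$ for even $m$ and the other colour for odd $m$. We have $j\in\col(B)$, and $j=i$ if $B$ or an inner label is one-sided. Hence $(*)$ also holds with $j$ in place of $i$.

In the non-polar case, $B$ and the inner labels are two-sided, and a cable forces $t$ and $t'$ to differ. We put $j=i$.

\emph{Step 3: making the agree sets uniform.}
To each $t\in\{a,b,c\}$ attach an \emph{arm}. It consists of a cable from $t$ to the $a$ of a new copy of $F$, and a cable from the $b$ of that copy to the $a$ of a second new copy. Let $t^*$ be the $c$ of the second copy, and let $F^*$ be the resulting gadget.

We have added one link at a time, so $a^*,b^*,c^*$ are clean. By Lemma~\ref{lem:glue}, the agree set of two of them is the intersection of the agree sets along the route between them. As $\ag(b,c)\supseteq\ag(a,b)\cap\ag(a,c)$, this intersection is always
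\[
O=\ag(a,b)\cap\ag(a,c)\cap C_0\cap\dots\cap C_m .
\]
The set $O$ is contained in $B$, and it is neutral because $a^*$ is clean.

In the non-polar case, each $t^*$ has the colour of $t$, which gives (2.). In the polar case, if $t$ has colour $j$, then so does $t^*$, by the cables and $(*)$. Conversely, give both copies in an arm the same alternating colouring. The one in which $a$ has colour $3-j$ is compatible with either colour of $t$ and gives $t^*$ colour $j$. The other one is compatible with $t$ having colour $3-j$ and gives $t^*$ colour $3-j$. Together with $(*)$ and the alternating colourings of the central copy, this gives (1.).
\end{proof}

\begin{theorem}\label{thm:NL}
If $\varphi$ has a polar fork, then $\MC(\varphi)$ is $\NL$-complete.
\end{theorem}
\begin{proof}
The existence of a valid colouring is a 2SAT instance, so $\MC(\varphi)\in\NL$.

For hardness, take a 2CNF formula in which every clause has two distinct variables. Replace each variable by at least three copies joined in a cycle of implications, using a different copy for each occurrence. In the resulting formula $\theta$, two variables share at most one clause. For each variable, one literal occurs exactly once and the other at most twice.

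Take a copy of the gadget $F^*$ from Lemma~\ref{lem:fork} for each variable. Let $a^*$ stand for the occurrence of the first literal, and $b^*,c^*$ for the occurrences of the second. For each clause, link the two corresponding terminals, and apply Lemma~\ref{lem:glue}. The resulting team is computable in logarithmic space, and the links are its only new edges. By Lemma~\ref{lem:fork}, the gadgets impose exactly one condition: occurrences of complementary literals do not both have colour $3-j$.

In a valid colouring, every link has an end of colour $3-j$, because $j\in\col(B)$. Making the corresponding literals true satisfies $\theta$. Conversely, given a satisfying assignment, choose one true literal in each clause. Give its terminal colour $3-j$, and give all other terminals colour $j$. This extends to all gadgets, and the ends of each link differ.
\end{proof}

\subsection{L-Completeness}

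We first prove that $\MC(\varphi)\in\LS$ if there is no polar fork. The condition $T\models\varphi_0$ is first-order, so we consider only teams that satisfy it.

An assignment $s\in T$ is \emph{pinned to $i$} if it violates $\alpha_{3-i}$, or if there are $t,t'\in T$ such that $st$ and $st'$ are $(3-i)$-edges and $tt'$ is an $i$-edge. Then $s$ has colour $i$ in every valid colouring. Let $T^\circ$ be the set of assignments that are not pinned. Its members are flexible, and it has the following property:
\begin{equation}\label{eq:triangle}
\text{the three edges of a triangle in $T^\circ$ are one-sided and have the same colour.}
\end{equation}
Indeed, otherwise we could choose colours for the three edges that are not all equal. The vertex between the two edges of equal colour would then be pinned.

A \emph{state} is a pair $(s,i)$, read as ``$s$ has colour $i$''. Its \emph{negation} is $(s,3-i)$. Each $i$-edge $st$ gives the \emph{arcs} $(s,i)\to(t,3-i)$ and $(t,i)\to(s,3-i)$. A state $(s,3-i)$ with $s\in T^\circ$ is a \emph{unit} if $s$ has an $i$-edge to an assignment pinned to $i$.

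\begin{lemma}\label{lem:obstruction}
The team $T$ has no valid colouring if and only if one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item An assignment is pinned to both colours, or an $i$-edge joins two assignments pinned to $i$.
\item For some $s$, there are walks in $T^\circ$ from $(s,1)$ to $(s,2)$ and back.
\item There is a walk in $T^\circ$, possibly of length $0$, from a unit to the negation of a unit.
\end{enumerate}
\end{lemma}
\begin{proof}
Each condition clearly excludes a valid colouring. If (a) fails, the valid colourings of $T$ correspond to the valid colourings of $T^\circ$ in which all units hold. Add an arc from the negation of each unit to that unit. An unsatisfiable 2CNF formula has a closed walk through a literal and its negation in its implication graph~\cite{APT}. If this walk uses no added arc, we get (b). Otherwise, the part between one added arc and the next gives (c).
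\end{proof}

A \emph{wire} is a walk $(s_0,c_0)\to\dots\to(s_n,c_n)$ with $n\geq1$ through flexible assignments such that $\ag(s_{k-1},s_{k+1})$ is neutral for $0<k<n$. Consecutive arcs of a walk use different colours. So, by~\eqref{eq:triangle}, every walk of positive length in $T^\circ$ is a wire. If $A,B$ are the labels of the two edges of a wire at $s_k$, and $M=\ag(s_{k-1},s_{k+1})$, then transitivity of equality gives
\begin{equation}\label{eq:wire}
AB=AM=BM .
\end{equation}

A \emph{marriage} is a pair $(X,Y)$ of admissible sets with $\cl(X)=\cl(Y)$. An edge \emph{belongs} to the marriage if its label contains $X$ or $Y$ but does not contain $\cl(X)$. The next lemma is the key structural fact. It says that one label can confine a whole wire to a marriage.

\begin{lemma}\label{lem:propagate}
Let $X$ be a core of a label of a wire, and let $\mathcal K$ be the component of $X$ in the orthogonality graph. Suppose that $X$ has a partner and that there is no fork $(A,B,C)$ with $B\in\mathcal K$. Then there is a marriage of two conflicts from $\mathcal K$ such that every label of the wire contains one of the two and is orthogonal to the other. In particular, all edges of the wire belong to this marriage.
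\end{lemma}
\begin{proof}
The absence of forks has two consequences.
\begin{enumerate}[label=(F\arabic*)]
\item If $A,B\in\mathcal K$ are partners and $M$ is neutral, then $AM$ is neutral exactly when $BM$ is. So if one of $A,B$ has level $N$, then so does the other.
\item Three pairwise orthogonal conflicts in $\mathcal K$ are one-sided and have the same colour.
\end{enumerate}

Put $N=\cl(X)$, and let $\mathcal Y$ be the set of conflicts of level $N$ that are contained in $N$. By Lemma~\ref{lem:core}, $X\in\mathcal Y$. The definition of level gives the following facts. Every $Y\in\mathcal Y$ has $\cl(Y)=N$. If $A$ has level $N$, then $AN\in\mathcal Y$. The intersection of two members of $\mathcal Y$ is neutral or again in $\mathcal Y$.

Let $X_1,\dots,X_m$ be the minimal members of $\mathcal Y$; they are pairwise orthogonal. For an admissible set $A$ with $AN\in\mathcal Y$, put
\[
J(A)=\{\,l\mid X_l\subseteq A\,\}\neq\emptyset .
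\]
Such an $A$ is a conflict. It is orthogonal to $X_l$ for each $l\notin J(A)$, because $AX_l=(AN)X_l$ and $X_l$ is minimal. Moreover,
\begin{equation}\label{eq:disjoint}
\text{if $AN,BN\in\mathcal Y$ and $ABN$ is neutral, then $J(A)\cap J(B)=\emptyset$,}
\end{equation}
because a neutral proper subset of $N$ contains no $X_l$. Call $A$ \emph{good} if $AN\in\mathcal Y$ and $J(A)\neq\{1,\dots,m\}$.

By (F1), a partner of $X$ has level $N$. So~\eqref{eq:disjoint} shows that $X$ is good. The label with core $X$ intersects $N$ in $X$, so it is good as well. Since every good set is orthogonal to some $X_l$, all the $X_l$ and all good sets lie in $\mathcal K$.

\emph{Claim: if $A,B$ are consecutive labels, in either order, and $A$ is good, then $B$ is good, and $J(B)$ is $J(A)$ or its complement.}

Let $M$ be as in~\eqref{eq:wire}. If $N\subseteq M$, then $BN=AN$ and we are done. So let $N\not\subseteq M$, and put $Y=AN$, which is good. By~\eqref{eq:wire} we have $YB=YM$, and this set is neutral because $Y$ has level $N$.

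We show that $B$ has level $N$. If $Y$ and $B$ are partners, this follows from (F1). Otherwise $Y$ and $B$ are one-sided of the same colour. The label $A$ has this colour by~\eqref{eq:col}. It also has the other colour, since consecutive arcs use different colours. So $A$ is a partner of each $X_l$ with $l\notin J(A)$, and it has level $N$ by (F1). Then $AB=AM$ is neutral, $A$ and $B$ are partners, and $B$ has level $N$ by (F1) again.

Now $BN\in\mathcal Y$ and $ABN=YB$ is neutral. By~\eqref{eq:disjoint}, $J(A)$ and $J(B)$ are disjoint, so $B$ is good. If $m=2$, the two sets are complementary. If $m\geq3$, then by (F2) all $X_l$ are one-sided of the same colour. One of $A,B$ has the other colour, and by (F2) it is orthogonal to at most one $X_l$. Its set $J$ therefore has $m-1$ elements, and again the two sets are complementary. This proves the claim.

By the claim, there is a nonempty proper subset $J_0$ of $\{1,\dots,m\}$ such that $J(A)$ is $J_0$ or its complement for every label $A$. Take the marriage $(X_k,X_l)$ with $k\in J_0$ and $l\notin J_0$.
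\end{proof}

Given a marriage $(X,Y)$, put $N=\cl(X)$. A \emph{block} is a class of $T^\circ$ under agreement on $N$. A \emph{node} is a class under agreement on $X$ or a class under agreement on $Y$, where we keep the two kinds formally distinct. Each block lies in exactly two nodes. The edges of the marriage in $T^\circ$ are the edges between different blocks of a common node.

Let $e,e'$ be different blocks of a node. The set $\ag(s,t)\cap N$ is the same for all $s\in e$ and $t\in e'$. It is an admissible proper subset of $N$ that contains $X$ or $Y$, so it is a conflict. By~\eqref{eq:col}, there is a colour $i$ such that all these pairs $st$ are $i$-edges.

If the node has at least three blocks, any two edges between its blocks are connected by a chain of triangles. By~\eqref{eq:triangle}, they are then all one-sided of the same colour. We conclude:
\begin{itemize}
\item[$(\dagger)$] Each node $a$ has a colour $i(a)$ such that all pairs from different blocks of $a$ are $i(a)$-edges. If one of these pairs is also a $(3-i(a))$-edge, called an \emph{extra edge} of $a$, then $a$ has exactly two blocks.
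\end{itemize}

\begin{lemma}\label{lem:marriage}
Fix a marriage. Given $T$ and two states of $T^\circ$, one can decide in logarithmic space whether $T^\circ$ has a colouring in which both states hold and no $i$-edge of the marriage has both ends coloured $i$.
\end{lemma}
\begin{proof}
Introduce a Boolean variable $\xi_{a,e}$ for each node $a$ and each block $e$ of $a$. We impose two kinds of constraints.
\begin{itemize}
\item For each node $a$, at most one $\xi_{a,e}$ is true. Exactly one is true if $a$ has an extra edge.
\item For each block $e$, every $s\in e$ has a colour that respects the two given states and satisfies the following for both nodes $a$ containing $e$. If $s$ has colour $i(a)$, then $\xi_{a,e}$ is true. If $s$ is an end of an extra edge of $a$, the converse holds too.
\end{itemize}
The second constraint is a binary relation on the two variables of $e$, computable in logarithmic space.

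Given a colouring as in the lemma, let $\xi_{a,e}$ say that $e$ has a member of colour $i(a)$. By $(\dagger)$, at most one variable of $a$ is true and every extra edge has exactly one end of colour $i(a)$. So the constraints hold. Conversely, a solution provides colours under which at most one block of $a$ uses $i(a)$ and every extra edge of $a$ has an end of colour $i(a)$. It remains to solve the constraints.

Each variable occurs in one node constraint and one block constraint. Call a node \emph{branching} if it has at least three blocks. By $(\dagger)$, its constraint is just ``at most one''. All other constraints have at most two variables, so they form paths and cycles. Each path or cycle shares at most two variables with branching nodes. By traversing it, we compute in logarithmic space which values of these shared variables extend to a solution of it. If none do, we reject.

An ``at most one'' constraint stays true when a variable is changed to false. So only the coordinatewise minimal allowed tuples matter. Either there is a unique minimal tuple, or the minimal tuples are $01$ and $10$. Build a multigraph on the branching nodes. In the first case, add a loop at the corresponding node for each $1$ in the tuple. In the second case, add an edge between the two nodes, which is a loop if they coincide.

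The constraints are satisfiable exactly when each edge can be assigned to one of its ends so that no node receives two edges. As in~\cite[Lemma~14]{FKM}, this is possible exactly when no component has more edges than vertices. Necessity is clear. For sufficiency, root a spanning tree at an end of the remaining edge, if there is one. Assign that edge to the root and each tree edge to its lower end. The counting condition can be tested in logarithmic space by Reingold's theorem.
\end{proof}

\begin{theorem}\label{thm:inL}
If $\varphi$ has no polar fork, then $\MC(\varphi)$ is in $\LS$.
\end{theorem}
\begin{proof}
Call an arc \emph{reversible} if it lies on a closed walk of length four in $T^\circ$. Reachability along reversible arcs is symmetric, so it can be decided in logarithmic space. For states $\sigma,\tau$ of $T^\circ$, write $\sigma\leadsto\tau$ if one of the following holds.
\begin{enumerate}[label=(\roman*)]
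\item There is a walk in $T^\circ$ from $\sigma$ to $\tau$ all of whose arcs, except possibly the first and the last, are reversible.
\item For some marriage, there is no colouring as in Lemma~\ref{lem:marriage} in which $\sigma$ and the negation of $\tau$ hold.
\end{enumerate}
The number of marriages depends only on $\varphi$, so $\leadsto$ is decidable in logarithmic space. If $\sigma\leadsto\tau$, then $\tau$ holds in every valid colouring in which $\sigma$ holds.

We show that $\sigma\leadsto\tau$ whenever there is a walk from $\sigma$ to $\tau$ in $T^\circ$. If the walk does not witness (i), it has a part
\[
(r,3-i)\to(s,i)\to(t,3-i)\to(u,i)
\]
whose middle arc is not reversible. Then $\ag(s,t)$ is one-sided of colour $i$, and so is a core $X$ of it.

Suppose that both neutral sets $\ag(r,t)$ and $\ag(s,u)$ contain $X$. Then they contain $\cl(X)$, and
\[
\ag(r,u)\cap\cl(X)=\ag(s,t)\cap\cl(X)=X .
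\]
By~\eqref{eq:col}, $ru$ is an $i$-edge. The arc $(u,i)\to(r,3-i)$ then closes a walk of length four, a contradiction.

So, by symmetry, we may assume $X\not\subseteq\ag(s,u)$. Then $X\cap\ag(t,u)=X\cap\ag(s,u)$ is neutral by Lemma~\ref{lem:core}, and $\ag(t,u)$ is a partner of $X$. All conflicts in the component of $X$ are polar, so Lemma~\ref{lem:propagate} applies. All edges of the walk belong to one marriage, which gives (ii).

Hence Lemma~\ref{lem:obstruction} remains true with $\leadsto$ in place of walks. Its three conditions can then be tested in logarithmic space.
\end{proof}

We turn to the lower bound.

\begin{theorem}\label{thm:Lhard}
If $\varphi$ has a fork, a diode, a hinge, or a bias, then $\MC(\varphi)$ is $\LS$-hard under first-order reductions.
\end{theorem}
\begin{proof}
Given an instance $(H,p,q)$ of \textsc{Path}, we build a team that has a valid colouring exactly when $p$ does not lead to $q$. Each construction replaces vertices by gadgets from a fixed finite list and identifies values either globally or along arcs. Representing each class of values by its least element makes it a first-order reduction.

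\emph{Diode.}
Let $A$ be one-sided of colour $i$, and let $B$ be a partner, so that $3-i\in\col(B)$. Forget the directions in $H$, and attach a new triangle to each of $p$ and $q$. Replace each vertex by an $A$-clique with one terminal for each incident edge, and replace each edge by a link. Apply Lemma~\ref{lem:glue} with $O=AB$. The links are the only new edges.

In a valid colouring, each link has an end of colour $i$, and each clique has at most one such member. Conversely, an injective assignment of edges to ends gives a valid colouring: colour the chosen terminals $i$ and all others $3-i$. Such an assignment exists exactly when no component has more edges than vertices, that is, when $p$ and $q$ are in different components.

\emph{Fork.}
If the fork is polar, its component in the orthogonality graph has more than one vertex and contains a one-sided conflict. It also contains a pair of partners, so not all its members are one-sided of the same colour. Some one-sided member is therefore adjacent to a conflict that has the other colour. This member is a diode, and the previous case applies.

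Otherwise, take a copy of the gadget $F^*$ from Lemma~\ref{lem:fork}(2.) for each vertex of $H$. For each arc, link the $b^*$ of its tail to the $a^*$ of its head. Then all $a^*$ along a path get one colour, and all $b^*$ get the other. Take one more copy, and link its $b^*$ and $c^*$ to the $a^*$ of $p$ and the $b^*$ of $q$, respectively. This forces the last two terminals to have the same colour, which is possible exactly when $p$ and $q$ are on different paths.

\emph{Hinge.}
Let $A,M,M'$ be as in Definition~\ref{def:patterns}, and note that $M,M'\neq V$. The conflicts $AM$ and $AM'$ are orthogonal. If they are partners, then $(AM,AM',M)$ is a fork. So assume that both are one-sided of colour $i$.

Replace each vertex $z$ by an $M$-clique $\{z^-,z^+\}$, and link $z^+$ to $y^-$ for each arc $z\to y$. Apply Lemma~\ref{lem:glue} with $B=M'$ and $O=MM'$. The resulting team $S$ is arranged in paths. Consecutive members have agree set $M$ or $M'$, and all other pairs have agree set $MM'$.

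Form the product of $S$ with an $A$-clique $\{0,1,2\}$. Keep only the pairs $(s,k)$ with $k\in K(s)$, where
\[
K(p^-)=\{0,2\},\qquad K(q^+)=\{1,2\},\qquad K(s)=\{0,1\}\ \text{ for all other } s .
\]
The edges are of two kinds, both with $k\neq l$. There are two-sided edges between $(s,k)$ and $(s,l)$. There are one-sided $i$-edges between $(s,k)$ and $(t,l)$ for consecutive $s,t$. So a valid colouring amounts to choosing, for each $s$, the one $k\in K(s)$ that gets colour $i$, with the same choice along each path. This is impossible exactly when $p$ leads to $q$, since $K(p^-)\cap K(p^+)\cap K(q^+)=\emptyset$.

\emph{Bias.}
Let $\{w,w',v\}$ be a bias, let $A=\ag(w,w')$, and let $B$ be a partner of $A$. We may assume that $B$ is two-sided, since otherwise it is a diode. Fix a valid colouring of the three assignments. Name $w,w'$ so that $w'$ and $v$ have the same colour $c$. Then $c\notin\col(\ag(v,w'))$, and $w'$ has colour $c$ in every valid colouring of the three.

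Let $\mathcal M$ be the structure of the bias, and let $s^*=w'$. Tagging each value with the sort of its variable turns the bias into a gadget in which $w'$ is regular. Use one copy of this gadget for $p$ and one for $q$, with $w'$ as the only terminal. Name the copies of $(w,w')$ as $(p^-,p^+)$ and $(q^+,q^-)$, respectively. Replace every other vertex $z$ by an $A$-clique $\{z^-,z^+\}$. Link $z^+$ to $y^-$ for each arc $z\to y$, and apply Lemma~\ref{lem:glue} with $O=AB$.

Apart from edges at the two copies of $v$, the only edges are the two-sided edges $z^-z^+$ and the links. If $p$ leads to $q$, then $p^+$ and $q^-$ must get different colours, although both are forced to have colour $c$.

Otherwise, colour all paths alternately so that $p^+$ and $q^-$ have colour $c$, and give both copies of $v$ colour $c$. Consider a copy of $v$. The terminal linked to its $w'$ has colour $3-c$. With every other assignment outside its gadget, it has agree set $\ag(v,w')\cap O$. By~\eqref{eq:col}, this set does not have colour $c$. So the colouring is valid.
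\end{proof}

\section{Coherence}

We now show that a formula without any of the four patterns is $8$-coherent. Call an edge \emph{active} if its ends are flexible and its label has a partner.

\begin{lemma}\label{lem:kinds}
Suppose that $\varphi$ has no fork, no diode, and no hinge. Then active edges are two-sided, and every wire $(s_0,c_0)\to\dots\to(s_n,c_n)$ is of one of two kinds.
\begin{enumerate}[label=(\arabic*.)]
\item All its edges are active and belong to one marriage.
\item None of its edges is active, and there is a colour $i$ such that $s_ks_l$ is an $i$-edge whenever $k-l$ is odd.
\end{enumerate}
\end{lemma}
\begin{proof}
As there is no diode, a conflict with a partner is two-sided. A conflict orthogonal to a two-sided one is its partner. So if one member of a component of the orthogonality graph has a partner, then all members do.

Suppose that some label has a partner $B$. A core of this label is orthogonal to $B$, and hence is a partner of $B$. Lemma~\ref{lem:propagate} puts all edges of the wire into one marriage and all labels into the component of $B$. This gives (1.).

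Now suppose that no label has a partner. Let $A_k=\ag(s_{k-1},s_k)$ and $M_k=\ag(s_{k-1},s_{k+1})$, and let $X$ be a core of $A_1$. We show by induction that $A_k\cap\cl(X)=X$ and, for $k<n$, that $\cl(X)\subseteq M_k$. The first statement holds for $k=1$. By~\eqref{eq:wire}, the two statements for $k$ imply the first one for $k+1$.

So assume that $A_k\cap\cl(X)=X$ but $X\not\subseteq M_k$. Then $XA_{k+1}=XM_k$ is neutral. If $A_k$ is one-sided, then $X$ is one-sided of the same colour and is a partner of $A_{k+1}$, a contradiction.

If $A_k$ is two-sided, it has a level $N$ by Lemma~\ref{lem:core}. We have $N\subseteq\cl(X)$, since $A_k\cap\cl(X)$ is a conflict. We also have $N\subseteq M_k$, since $A_k$ has no partner and so $A_kM_k=A_kA_{k+1}$ is a conflict. Hence $A_k\cap\cl(X)\cap M_k=XM_k$ is a conflict, again a contradiction.

Thus all $s_k$ with even $k$ agree on $\cl(X)$, and so do all $s_k$ with odd $k$. For odd $k-l$ we get $\ag(s_k,s_l)\cap\cl(X)=X$. By~\eqref{eq:col}, any $i\in\col(X)$ satisfies (2.).
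\end{proof}

\begin{lemma}\label{lem:active}
Suppose that $\varphi$ has none of the four patterns, and that every subteam of $T$ with at most six elements satisfies $\varphi$. If $w$ is an end of an active edge of $T$, then $w$ is not pinned and neither state of $w$ is a unit.
\end{lemma}
\begin{proof}
Condition (a) of Lemma~\ref{lem:obstruction} fails, since it would give a violating subteam with at most six elements. Let $ww'$ be active. We first prove:
\begin{itemize}
\item[$(\ddagger)$] If $uw$ is an $i$-edge, then $u$ is pinned to $3-i$ or $uw$ is active.
\end{itemize}
We may assume $u\neq w'$. The team $\{w,w',u\}$ has a valid colouring and is not a bias. So the colouring that gives $w$ colour $i$ and $w'$ colour $3-i$ extends to $u$, necessarily with colour $3-i$. Hence $u$ satisfies $\alpha_{3-i}$, and $uw'$ is not a $(3-i)$-edge. If $u$ violates $\alpha_i$ or $uw'$ is an $i$-edge, then $u$ is pinned to $3-i$. Otherwise $u$ is flexible and $\ag(u,w')$ is neutral. Then $u,w,w'$ form a wire, and $uw$ is active by Lemma~\ref{lem:kinds}.

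Suppose that $w$ is pinned to $3-i$. Since $w$ is flexible, there are $i$-edges $wt,wt'$ and a $(3-i)$-edge $tt'$. As (a) fails, $t$ and $t'$ are not both pinned to $3-i$. By $(\ddagger)$, we may assume that $wt$ is active. The colouring that gives $w$ colour $i$ and $t$ colour $3-i$ does not extend to $t'$, but $\{w,t,t'\}$ has a valid colouring. So this team is a bias, a contradiction. Hence no end of an active edge is pinned.

Finally, suppose that $uw$ is an $i$-edge and $u$ is pinned to $i$. By $(\ddagger)$, either $u$ is pinned to both colours or $u$ is a pinned end of an active edge. Both have been excluded.
\end{proof}

\begin{theorem}\label{thm:coherent}
If $\varphi$ has none of the four patterns, then $\varphi$ is $8$-coherent.
\end{theorem}
\begin{proof}
Suppose that every subteam of $T$ with at most eight elements satisfies $\varphi$. Then $T\models\varphi_0$, and condition (a) of Lemma~\ref{lem:obstruction} fails. We exclude (b) and (c).

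\emph{Condition (b).}
A walk in $T^\circ$ from $(s,1)$ to $(s,2)$ is a wire of odd length that starts and ends at the same assignment. So it is of the first kind in Lemma~\ref{lem:kinds}, and its edges are two-sided edges of a marriage $(X,Y)$. By $(\dagger)$, each edge joins the two blocks of a node that has exactly two blocks. Such nodes define two matchings on the blocks, one for $X$ and one for $Y$. The wire gives a closed walk of odd length in the union of these matchings. This is impossible, since a union of two matchings is bipartite.

\emph{Condition (c).}
Let $(s_0,c_0)\to\dots\to(s_n,c_n)$ be a walk in $T^\circ$ from a unit to the negation of a unit. If $n=0$, then $s_0$, two pinned neighbours, and the assignments that pin them form a violating subteam with at most seven elements. So $n\geq1$. By Lemma~\ref{lem:active}, the edge $s_0s_1$ is not active.

Call a state $(s,c)$ \emph{forced} if it holds in all valid colourings of some subteam that contains $s$ and has at most three elements. Let $v$ be pinned to $3-c_0$, with $vs_0$ a $(3-c_0)$-edge. If $v$ is not flexible, then it violates $\alpha_{c_0}$, and $\{v,s_0\}$ forces $(s_0,c_0)$.

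If $v$ is flexible, then $(v,3-c_0)$ is forced, and $vs_1$ is not an edge. Indeed, a $c_0$-edge $vs_1$ would pin $s_1$, and a $(3-c_0)$-edge $vs_1$ would pin $v$ to $c_0$. So we can put $(v,3-c_0)$ in front of the walk and still have a wire.

Treat the other end symmetrically. We obtain a wire whose first state is forced and whose last state has a forced negation. It contains the edge $s_0s_1$, so it is of the second kind in Lemma~\ref{lem:kinds}, say for the colour $i$.

If this wire has more than three arcs, take the state of colour $i$ among its first two states and the state of colour $3-i$ among its last two. These are joined by an arc. So in any case there is a walk with the same ends and at most two inner assignments. Together with the two forcing subteams, they form a subteam with at most $3+2+3=8$ elements and no valid colouring, a contradiction.
\end{proof}

\begin{proposition}\label{prop:eight}
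The formula $\dep(x,z)\lor(\dep(z)\land\dep(y,w))$ has coherence level $8$.
\end{proposition}
\begin{proof}
A set of colour $1$ omits $z$, and every set that omits $z$ is a conflict. So all subsets of a set of colour $1$ are conflicts. This excludes partners and hinges, and Theorem~\ref{thm:coherent} applies.

For the lower bound, consider the team whose eight assignments are the columns below.
\[
\begin{array}{c|cccc|cccc}
x&1&2&3&4&1&2&3&4\\
z&0&0&0&0&1&1&1&1\\
y&0&0&3&4&1&2&0&0\\
w&1&2&3&4&1&2&3&4
\end{array}
\]
For each value of $x$, one of its two assignments must go to the second disjunct. That part is constant on $z$, so it contains the whole left half or the whole right half. Both halves violate $\dep(y,w)$.

Now delete an assignment with $x=k$. If $k\in\{1,2\}$, put the three assignments of the left half with $x\neq k$ into the second part. If $k\in\{3,4\}$, use the right half instead. The three chosen assignments have distinct values of $y$, and the other four have distinct values of $x$. So every proper subteam satisfies the formula.
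\end{proof}

\section{The classification}

Combining the preceding sections gives the main result.

\begin{theorem}\label{thm:main}
Let $\varphi$ be a quantifier-free formula of dependence logic with at most one disjunction, over a relational vocabulary and without negated equalities. If $\varphi$ has no disjunction or admits no flexible assignment, then it is $2$-coherent. Otherwise the following hold.
\begin{enumerate}[label=(\arabic*.)]
\item If $\varphi$ has a polar fork, then $\MC(\varphi)$ is $\NL$-complete.
\item If $\varphi$ has no polar fork, but has a fork, a diode, a hinge, or a bias, then $\MC(\varphi)$ is $\LS$-complete under first-order reductions.
\item If $\varphi$ has none of the four patterns, then $\varphi$ is $8$-coherent and $\MC(\varphi)$ is first-order definable.
\end{enumerate}
The case that applies can be computed from $\varphi$.
\end{theorem}
\begin{proof}
The three cases follow from Theorems~\ref{thm:NL}, \ref{thm:inL}, \ref{thm:Lhard}, and~\ref{thm:coherent}. Forks, polarity, diodes, and hinges are defined in terms of subsets of $V$. A flexible assignment or a bias involves at most $3|V|$ values, so a finite search decides whether one exists.
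\end{proof}

\begin{corollary}
For $\varphi$ as in Theorem~\ref{thm:main}, the following are equivalent: $\varphi$ is coherent; $\varphi$ is $8$-coherent; $\MC(\varphi)$ is first-order definable; $\MC(\varphi)$ is in $\mathrm{AC}^0$. These properties are decidable, and the coherence level of a coherent $\varphi$ is computable.
\end{corollary}
\begin{proof}
If $\varphi$ has one of the patterns, then parity reduces to $\MC(\varphi)$ by Theorem~\ref{thm:Lhard}. Since parity is not in $\mathrm{AC}^0$~\cite{FSS}, all four properties fail. Otherwise all four hold. In that case, the level is found by inspecting the teams with at most eight elements over structures with at most $8|V|$ elements.
\end{proof}

\paragraph{Single atoms.}
Theorem~\ref{thm:main} specialises to the trichotomy of~\cite{FKM} for $\dep(\bar x,z)\lor\dep(\bar y,u)$. Suppose that $\bar x\subseteq\bar y$. If $A$ has colour $1$, then $AC$ is a conflict exactly when $\bar x\subseteq C$. This excludes partners and hinges, so we are in case (3.). The case $\bar y\subseteq\bar x$ is symmetric.

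If $\bar x$ and $\bar y$ are incomparable, they are one-sided partners. If moreover $\bar y\not\subseteq\bar x\cup\{z\}$, then $(\bar x,\bar y,\bar x\cup\{z\})$ is a polar fork, and symmetrically if $\bar x\not\subseteq\bar y\cup\{u\}$. What remains is $\dep(\bar vu,z)\lor\dep(\bar vz,u)$. Its only conflicts are the two left-hand sides, and both have closure $V$. So it has a diode and no fork.

\paragraph{The formulas in Table~\ref{tab:examples}.}
The triple $(\{x\},\{y\},\{x,z\})$ is a fork for both $\nu\lor\dep(x,z)$ and $\nu\lor\nu$. It is polar for the first formula, while the second has no one-sided conflict. The formula $\nu\lor\dep(xy,w)$ has no partners, but $\{x,y\}$ is a hinge, as witnessed by $\{x,z\}$ and $\{y,z\}$.

For $\mu\lor\mu$, the only conflicts are $\{x\}$ and $\{y\}$, both two-sided and of level $V$. There is no bias, by the symmetry between the colours, so no pattern occurs. Adding $R(x)$ to the first disjunct leaves the conflicts unchanged, but creates the bias $w=(0,0)$, $w'=(0,1)$, $v=(1,0)$ with $R=\{0\}$. The last row is Proposition~\ref{prop:eight}.

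\section{Outlook}

We have classified model checking and coherence for the quantifier-free formulas with at most one disjunction, in the syntax of~\cite{FKM}. Three questions remain.
\begin{enumerate}
\item The $\NL$ upper bound of~\cite{DKRV} also covers disjuncts such as $\neg R(\bar x)\lor\dep(\bar y,z)$, which express conditional dependencies. Does the trichotomy extend to them? The colours of an edge then depend on more than its agree set, so~\eqref{eq:col} no longer suffices.
\item How does the criterion change if negated equalities are allowed? Our reduction from a bias separates the values of different sorts, and this can make a violated inequality true.
\item What is the complexity of deciding, given the formula, which case of Theorem~\ref{thm:main} applies?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{APT} B.~Aspvall, M.~F.~Plass, and R.~E.~Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. \emph{Information Processing Letters}, 8(3):121--123, 1979.

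\bibitem{BFHKKMV} T.~Barlag, N.~Fr\"ohlich, M.~Hannula, P.~G.~Kolaitis, J.~Kontinen, A.~Meier, and J.~V\"a\"an\"anen. Aspects of coherence in dependence logic. arXiv:2605.31269, 2026.

\bibitem{BDFS} C.~Beeri, M.~Dowd, R.~Fagin, and R.~Statman. On the structure of Armstrong relations for functional dependencies. \emph{Journal of the ACM}, 31(1):30--46, 1984.

\bibitem{DKRV} A.~Durand, J.~Kontinen, N.~de Rugy-Altherre, and J.~V\"a\"an\"anen. Tractability frontier of data complexity in team semantics. arXiv:1503.01144, 2015.

\bibitem{Ete} K.~Etessami. Counting quantifiers, successor relations, and logarithmic space. \emph{Journal of Computer and System Sciences}, 54(3):400--411, 1997.

\bibitem{Fed} T.~Feder. Fanout limitations on constraint systems. \emph{Theoretical Computer Science}, 255:281--293, 2001.

\bibitem{FKM} N.~Fr\"ohlich, P.~G.~Kolaitis, and A.~Meier. Disjunctions of two dependence atoms. arXiv:2508.16146, 2025.

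\bibitem{FSS} M.~Furst, J.~B.~Saxe, and M.~Sipser. Parity, circuits, and the polynomial-time hierarchy. \emph{Mathematical Systems Theory}, 17:13--27, 1984.

\bibitem{Imm} N.~Immerman. \emph{Descriptive Complexity}. Springer, 1999.

\bibitem{Kon} Jarmo Kontinen. Coherence and computational complexity of quantifier-free dependence logic formulas. \emph{Studia Logica}, 101(2):267--291, 2013.

\bibitem{LKR} E.~Livshits, B.~Kimelfeld, and S.~Roy. Computing optimal repairs for functional dependencies. \emph{ACM Transactions on Database Systems}, 45(1), 2020.

\bibitem{Pap} C.~H.~Papadimitriou. \emph{Computational Complexity}. Addison-Wesley, 1994.

\bibitem{Rei} O.~Reingold. Undirected connectivity in log-space. \emph{Journal of the ACM}, 55(4), 2008.

\bibitem{Vaa} J.~V\"a\"an\"anen. \emph{Dependence Logic}. Cambridge University Press, 2007.
\end{thebibliography}

\end{document}
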